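# Memoryless Exponential–Logarithmic Encrypted Control with a Bounded Public Tag: The Key-Error Threshold Is sin²(π/8)

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quantum encrypted control scheme of Ren, Quevedo, Sukkarieh and Shi, each state coordinate is hidden by a $w_b$-bit mask obtained from Bell pairs, and the actuator decrypts with an imperfect copy of the key. We ask which key error rates $p$ remain tolerable as $w_b$ grows. The original rule for forming masks tolerates only $p=O(2^{-w_b})$. We keep the cipher and the distribution of the masks, but allow any memoryless rule, helped by a public tag that is independent of the masks. For unstable, controllable single-input plants and uniform key bits with independent symmetric errors, a tag of bounded length gives mean-square stability for all $w_b$ if and only if $p\le\sin^2(\pi/8)\approx14.6\%$. Above this rate, the shortest tag has $w_b\cot^2(4\arcsin\sqrt p)+O(\sqrt{w_b})$ bits. We also treat all memoryless digital ciphers that give $\varepsilon$-differential privacy, at each step, with respect to the logarithm of the state norm. Regulation to resolution $r$ inside a bounded operating region takes $\log_2\log_2(1/r)+O(1)$ ciphertext bits if $\varepsilon\ge8p(1-p)$, and otherwise an explicit multiple of $\log_2(1/r)$ to leading order. The lower bounds allow collective measurements on depolarized Bell pairs.

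## 1 Introduction

Encrypted control lets an untrusted device evaluate a feedback law on data that it cannot read [1, 2]. Ren, Quevedo, Sukkarieh and Shi [3] proposed a lightweight version in which the sensor and the actuator obtain fresh keys by measuring Bell pairs. The sensor divides each state coordinate by a random integer mask and exponentiates. The controller raises the result to the power of its gain, and the actuator removes the mask. The approach has since been applied to model predictive control [4].

One attraction of this scheme is that the two keys need not agree. It is shown in [3] that the loop stays mean-square stable if the bit error rate $p$ is small enough. Confidentiality, however, calls for a large mask length $w_b$, and it is natural to ask whether the tolerance survives as $w_b\to\infty$. The obstacle is that a mask is occasionally very small. If the actuator takes it for a typical one, the control input is amplified by a factor of order $2^{w_b}$.

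The standard remedy is to agree on the masks by public discussion, whose cost is well understood [5–8]. Agreeing on $k$ secret bits through a one-way message takes about $4p(1-p)k/(1-2p)^2$ public bits, even with unlimited raw key [7, 8]. This is linear in $w_b$ for every $p>0$.

In this paper we show that stabilization needs much less than agreement. The actuator needs a few leading digits of a typical mask, together with a very reliable warning when the mask is small. We obtain the warning by tying small masks to extreme fluctuations of the key, which noise is unlikely to conceal. Our contributions, for memoryless schemes under Assumptions 1 and 2 below, are the following.

- (i) We give a new way of deriving the masks of [3] from the keys. For $p\le\sin^2(\pi/8)$ it stabilizes the plant with $O(1)$ public bits and $O(w_b^2)$ Bell pairs per step. The masks keep their original distribution.
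- (ii) We prove that no such derivation has a higher threshold, and we find the leading term of the public overhead above it. Neither depends on the plant.
- (iii) We prove a corresponding dichotomy for arbitrary digital ciphers with differential privacy. The required bandwidth changes exponentially at $\varepsilon=8p(1-p)$.

Several ingredients come from earlier work. Protecting one special message far better than the others is the red alert problem of channel coding [9, 10]. Announcing the index of an extreme sample is a device of [11], and related covering schemes appear in [5, 7]. The lower bound uses hypercontractivity, as do [5, 7], and combines it with the reverse inequality of [12] in the quantum forms of [13, 14]. Logarithmic quantization for stabilization is due to [15], and private stochastic quantizers are studied in [3, 16]. To our knowledge, the thresholds and rates found here are new.

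Section 2 formulates the problem and Section 3 gives the construction. Sections 4 and 5 state the main theorems, Section 6 evaluates them, and Section 7 concludes. The proofs are in the Appendices.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $z_+=\max\{z,0\}$, and $\Phi$ is the standard normal distribution function. We write $\mathsf E(Z;\mathcal A)$ for $\mathsf E(Z\mathbf 1_{\mathcal A})$, and
$$\rho=1-2p,\qquad \nu=1-\rho^2=4p(1-p),\qquad \theta=\rho^2/\nu .$$
Constants in $O(\cdot)$ may depend on $p$, $\varepsilon$, the plant, the gain and the performance constants, but not on $w_b$, $r$ or $L$.

## 2 Preliminaries and Problem Definition

### 2.1 Networked Systems and Quantum Keys

The plant is
$$\mathbf x(t+1)=\mathbf A\mathbf x(t)+\mathbf Bu(t),\qquad \mathbf x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R .$$

**Assumption 1.** The pair $(\mathbf A,\mathbf B)$ is controllable, $\mathbf A$ has an eigenvalue of modulus greater than one, and the controller holds a gain $\mathbf K$ for which $\mathbf M=\mathbf A+\mathbf B\mathbf K$ is Schur.

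We fix $\mathbf P\succeq\mathbf I$ and $\lambda\in(0,1)$ with $\mathbf M^\top\mathbf P\mathbf M\prec\lambda\mathbf P$. A loop is *mean-square stable* if, from every initial state, $\mathsf E\|\mathbf x(t)\|^2$ is finite for all $t$ and tends to zero.

**Assumption 2.** At each step the sensor receives fresh independent uniform bits. The actuator receives the same bits, each flipped independently with probability $p\in(0,1/2)$. Both have private randomness. The eavesdropper sees only the transmitted messages.

This is the error model of [3, Lemma 1] with unbiased bits. It arises, for example, from measuring the depolarized pair
$$\varrho=\rho\,|\psi^\ast\rangle\langle\psi^\ast|+(1-\rho)I/4,\qquad |\psi^\ast\rangle=(|00\rangle+|11\rangle)/\sqrt2,$$
in the computational basis. Our constructions use only the resulting bits.

Our lower bounds also hold in the *collective model*. There the parties receive any finite number of copies of $\varrho$ at each step. Each performs an arbitrary joint measurement on its own qubits, which may depend on its current input.

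### 2.2 The Exponential–Logarithmic Cipher

Let $w_b\ge2$, $H=2^{w_b-1}$ and $\mathcal B=\{\pm1,\dots,\pm H\}$. With masks $\beta_i\in\mathcal B$ at the sensor and $\hat\beta_i$ at the actuator, the three devices of [3] compute
$$\tilde x_i=\exp(x_i/\beta_i),\qquad \tilde u_i=\tilde x_i^{K_i},\qquad u=\sum_i\hat\beta_i\ln\tilde u_i=\sum_i\frac{\hat\beta_i}{\beta_i}K_ix_i. \tag{1}$$
In [3], each party forms a mask from $w_b$ of its own key bits by the rule
$$\beta=1-(H+1)b_{w_b-1}+\sum_{j=0}^{w_b-2}2^jb_j. \tag{2}$$

**Proposition 1.** *Under Assumptions 1 and 2, if the loop (1)–(2) is mean-square stable, then $p\le C_\ast2^{-w_b}$, where $C_\ast$ depends only on $\mathbf A,\mathbf B,\mathbf K$.*

The explicit threshold in [3, Theorem 2] does not depend on $w_b$, because the constant called $A$ there equals $4$. The discrepancy comes from replacing $\mathsf E(\beta^{-2})$ by $1/\mathsf E(\beta^2)$ in that proof. The existence of a positive threshold for each fixed $w_b$ is unaffected.

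### 2.3 The Key Schedule Problem

The confidentiality of (1) depends on the distribution of the masks, not on how rule (2) produces it. We therefore treat the rule as a design variable.

**Definition 1.** A *key schedule* with tag length $w_\tau$ consists of two randomized maps, applied afresh at each step to a finite number of key bits.

- From its key, the sensor produces masks $\beta$ and a tag $\tau\in\{0,1\}^{w_\tau}$. The vector $\beta$ is uniform on $\mathcal B^n$ and independent of $\tau$.
- From $\tau$ and its own key, the actuator produces $\hat\beta\in\mathbb R^n$.

The controller relays the tag unchanged. For a given state, the eavesdropper sees the ciphertexts of [3] and an independent string, so the tag costs no confidentiality at that step.

Let $w_\tau^\ast(w_b)$ be the least tag length for which some key schedule makes (1) mean-square stable. We wish to determine $w_\tau^\ast(w_b)$, and in particular to know when it stays bounded.

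## 3 Quantum Encrypted Control with an Alarm

### 3.1 The Alarm

For $\varepsilon>0$ define
$$\kappa(\varepsilon,p)=\begin{cases}0,&\varepsilon\ge2\nu,\\[1mm] \dfrac{(2\nu-\varepsilon)^2}{4\nu\rho^2(2-\varepsilon)},&\varepsilon<2\nu.\end{cases}$$
With $g=\sqrt\kappa+\sqrt{\kappa+\varepsilon}$, direct substitution gives
$$\varepsilon+\theta g^2\ge2,\quad\text{with equality if }\varepsilon<2\nu. \tag{3}$$

> **Alarm protocol** (parameters $N,m,v,y_0$)
>
> (i) Split $Nm$ key bits, written as $\pm1$, into $N$ blocks. Let $S_j$ and $\hat S_j$ be the sums over block $j$ at the sensor and the actuator, divided by $\sqrt m$.
>
> (ii) The sensor draws $U_j$ uniformly between the left limit and the value at $S_j$ of the distribution function of $S_j$. The $U_j$ are then independent and uniform on $(0,1)$. It sets $V=1-(1-\min_jU_j)^N$.
>
> (iii) It announces $J=\arg\min_jU_j$ if $V\le v$, and $J=\arg\max_jU_j$ otherwise.
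>
> (iv) The actuator *accepts* if $\hat S_J\ge y_0$, and *rejects* otherwise.

**Lemma 1.** *Fix $\varepsilon,\eta>0$ and $v\in(0,1/4]$. There is a constant $D$ such that, for every $L\ge1$, one can choose a power of two $N$, a block length $m=O(L^2)$ and a threshold $y_0$ with the following properties, where $W=\min\{V^{-1/\varepsilon},e^L\}$.*

- *(a) $V$ is uniform on $(0,1)$, and $J$ is uniform and independent of $V$.*
- *(b) $\mathbb P(\text{reject})\le2v$.*
- *(c) $\mathsf E(W^2;\,V\le v,\text{ accept})\le\eta$.*
- *(d) $\sqrt{\ln N}\le\sqrt{\kappa(\varepsilon,p)L}+D$.*

The proof is in Appendix A. Informally, take $\varepsilon=1$. A mask of relative size $e^{-s}$ occurs with probability about $e^{-s}$, and mistaking it costs $e^{2s}$ in mean square. It is tied to a block sum near $-\sqrt{2s}$, which the actuator overlooks with probability about $e^{-\theta s}$. The product stays bounded exactly when $\theta\ge1$, that is, when $p\le\sin^2(\pi/8)$.

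### 3.2 An Algorithmic Realization

We also use *padded repetition*. To send one bit, the sensor adds it modulo two to each of $k$ fresh key bits. The actuator adds its own bits and takes a majority. The transmitted string is uniform and independent of the bit and of the other blocks of the key. By Hoeffding's inequality the error probability is at most $e^{-\rho^2k/2}$. Thus a label from a fixed finite set can be sent, with any fixed reliability, in $O(1)$ bits.

> **Key schedule with an alarm** (integer parameter $Q$)
>
> (i) Run the alarm protocol with $\varepsilon=1$ and $L=w_b\ln2$.
>
> (ii) The sensor places $R_{\min}=1-(1-V)^{1/n}$ at a uniformly random position of $(R_1,\dots,R_n)$. It fills the other positions independently and uniformly from $(R_{\min},1)$, and sets $\beta_i=\pm\lceil HR_i\rceil$ with independent fair signs.
>
> (iii) The tag consists of $J$ and the padded repetitions of the labels $\lfloor Q\beta_i/H\rfloor\in\{-Q,\dots,Q\}$.
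>
> (iv) The actuator decodes labels $\hat l_i\in\{-Q,\dots,Q\}$. It sets $\hat\beta_i=H\hat l_i/Q$ if it accepts, and $\hat\beta_i=0$ otherwise.

The $R_i$ are independent and uniform, since $R_{\min}$ has the law of the minimum of $n$ such variables. By Lemma 1(a), this is a key schedule. Decryption is approximate, with a relative mean-square error that can be made arbitrarily small.

## 4 Stability under Key Errors

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $D$ such that*
$$\Big|\sqrt{w_\tau^\ast(w_b)}-\sqrt{\kappa(1,p)\,w_b}\Big|\le D\qquad\text{for all }w_b\ge2 .$$
*In particular:*

- *(i) If $p\le\sin^2(\pi/8)$, then $w_\tau^\ast(w_b)=O(1)$. This is attained with $O(w_b^2)$ Bell pairs per step.*
- *(ii) If $p>\sin^2(\pi/8)$, then $w_\tau^\ast(w_b)=w_b\cot^2(4\arcsin\sqrt p)+O(\sqrt{w_b})$.*

*The same statements hold in the collective model.*

The proof is in Appendix C. The threshold is also the error rate at which $\varrho$ stops violating the CHSH inequality. Our proof makes no use of Bell inequalities.

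The lower bound rests on one inequality. For operators on $k$ qubits, let
$$\bar f=2^{-k}\operatorname{tr}f,\qquad\langle f,h\rangle=2^{-k}\operatorname{tr}(fh).$$
Let $\mathcal T$ be the $k$-fold tensor power of the map $h\mapsto\rho h+(1-\rho)(\operatorname{tr}h)I/2$. A sensor outcome with measurement operator $f^\top$ has probability $\bar f$. Its joint probability with an actuator outcome $h$ is
$$\operatorname{tr}\big(\varrho^{\otimes k}(f^\top\otimes h)\big)=\langle f,\mathcal Th\rangle .$$
Assumption 2 is the special case of diagonal operators.

**Lemma 2.** *Fix $\varepsilon>0$, $\eta\in(0,1]$ and $C'\ge1$. There is a constant $D$, independent of $k$, with the following property. Let $L\ge0$, and let $0\preceq f_c,f_c',h_c\preceq I$, for $c=1,\dots,N$, satisfy*
$$\sum_c\bar f_c=1,\qquad \bar f_c'\ge e^{-\varepsilon L}\bar f_c,\qquad\sum_c\langle f_c,\mathcal Th_c\rangle\ge\eta,\qquad\sum_c\langle f_c',\mathcal Th_c\rangle\le C'e^{-2L}.$$
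*Then $\sqrt{\ln N}\ge\sqrt{\kappa(\varepsilon,p)L}-D$.*

In applications, $c$ is the public message and $h_c$ describes a large response by the actuator. That response must occur often in the situation described by $f_c$, and very rarely in the one described by $f'_c$. The proof is in Appendix B.

## 5 Quantized Implementations

We now drop the form (1) altogether. As in [3, Section 5], digital operation is confined to a bounded region, which we take to be the unit ball. Fix a performance constant $C\ge\|\mathbf P\|$.

**Definition 2.** A *$w$-bit realization* consists of two randomized maps, applied afresh at each step with finitely many key bits. The sensor maps its key and a state $\|\mathbf x\|\le1$ to a ciphertext $c\in\{0,1\}^w$. The controller and the actuator together map $c$ and the actuator's key to $u$.

The realization is *$\varepsilon$-private* if, for all nonzero $\mathbf x,\mathbf x'$ in the ball and all $c$,
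$$\mathbb P(c\mid\mathbf x')\le\exp\big(\varepsilon\,\big|\ln\|\mathbf x'\|-\ln\|\mathbf x\|\big|\big)\,\mathbb P(c\mid\mathbf x). \tag{4}$$
It has *resolution $r$* if, with $\sigma$ the first time that $\|\mathbf x(t)\|>1$,
$$\mathsf E\big(\|\mathbf x(t)\|^2;\,t\le\sigma\big)\le C\big(\lambda^t\|\mathbf x(0)\|^2+r^2\big)\quad\text{for all }t\ge0,\ \|\mathbf x(0)\|\le1. \tag{5}$$

Condition (4) is metric differential privacy [17, 18] for a single step. It hides the direction of the state completely and blurs its order of magnitude. The cipher (1) blurs magnitudes in a similar way, since $\ln(H/|\beta_i|)$ is a discretized exponential variable of rate one. This is why $\varepsilon=1$ appears in Theorem 1.

Condition (5) also controls exits from the ball, as it implies $\mathbb P(\sigma\le t)\le C\|\mathbf x(0)\|^2/(1-\lambda)+Ctr^2$.

Let $w^\ast(r)$ be the least $w$ for which an $\varepsilon$-private realization with resolution $r$ exists.

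**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\varepsilon>0$. As $r\to0$,*
$$w^\ast(r)=\begin{cases}\log_2\log_2(1/r)+O(1),&\varepsilon\ge8p(1-p),\\[1mm] \kappa(\varepsilon,p)\log_2(1/r)+O\big(\sqrt{\log_2(1/r)}\big),&\varepsilon<8p(1-p).\end{cases}$$
*The same holds in the collective model.*

The proof is in Appendix D. With error-free keys, a one-time pad applied to a floating-point word achieves the first line for every $\varepsilon$. With key errors, privacy stronger than $8p(1-p)$ forces the word length up to the order of a fixed-point representation.

The lower bound places no restriction on the cipher. In the matching construction, the controller simply forwards the ciphertext together with its gain, since Definition 2 does not require the gain to be hidden.

## 6 Numerical Illustration

The table evaluates the formulas and is not a simulation. The last column is the asymptotic cost of agreeing on a single mask by one-way discussion [7, 8].

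| $p$ | Critical $\varepsilon=8p(1-p)$ | Tag bits per mask bit, $\kappa(1,p)$ | Agreement bits per mask bit, $\nu/\rho^2$ |
|---|---|---|---|
| 0.05 | 0.38 | 0 | 0.23 |
| 0.10 | 0.72 | 0 | 0.56 |
| $\sin^2(\pi/8)$ | 1 | 0 | 1 |
| 0.20 | 1.28 | 0.085 | 1.78 |
| 0.25 | 1.50 | 0.333 | 3 |
| 0.30 | 1.68 | 0.860 | 5.25 |

Agreeing on all $n$ masks multiplies the last column by $n$, whereas one alarm serves every coordinate. These figures are leading-order rates. We have not optimized the additive constants, and those in our proofs are large.

## 7 Conclusions

For memoryless key schedules and independent symmetric key errors, the exponential–logarithmic cipher can use arbitrarily long masks with bounded public overhead exactly up to the error rate $\sin^2(\pi/8)$. For memoryless digital ciphers with per-step differential privacy, the corresponding boundary is $\varepsilon=8p(1-p)$.

Several questions remain. We have not determined the threshold for an empty tag. Above the threshold our alarm uses exponentially many blocks, and we have not tried to minimize key consumption. Devices with memory, eavesdroppers correlated with the keys, and privacy of whole trajectories are outside the present model.

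## Appendix

### A Proof for Lemma 1

**Parameters.** Put
$$D_0=\frac1{\sqrt2}\Big(13+\frac{\sqrt{2/v}+1/\nu}{\rho}\Big).$$
Let $d\ge1$ be a constant to be chosen, independently of $L$. Take for $N$ the least power of two such that $b=\ln N$ satisfies $\sqrt b\ge\sqrt{\kappa L}+D_0+d$. This gives (d), and $b\ge8$. Set
$$m=\lceil64(b+\varepsilon L)^2\rceil,\qquad y_0=\rho(\sqrt{2b}-7)-\sqrt{2/v}.$$
Then $m=O(L^2)$ and $m^{1/4}\ge2\sqrt{2(b+\varepsilon L)}$.

**Three estimates.** Let $X_j=\Phi^{-1}(U_j)$. It is standard normal, and $S_j$ is its nondecreasing quantile transform. Tusnády's inequality [19] states that the $\mathrm{Bin}(m,1/2)$ quantile transform $Y$ of a standard normal $X$ satisfies $|Y-m/2-\sqrt mX/2|\le1+X^2/8$. Hence $|S_j-X_j|\le(2+X_j^2/4)/\sqrt m$. By monotonicity, for $0\le z\le m^{1/4}$,
$$X_j\ge z\Rightarrow S_j\ge z-3,\qquad X_j\le-z\Rightarrow S_j\le-z+3. \tag{6}$$

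Next, bounding the normal density from below on $[z,z+1]$ gives
$$\Phi(-z)\ge2e^{-(z+3)^2/2}\qquad(z\ge0). \tag{7}$$

Finally, condition on all the sensor's data. Then $\Delta=\hat S_J-\rho S_J$ is a sum of independent centered terms bounded by $2/\sqrt m$, with total variance $\nu$. For $0\le t\le m^{1/4}$, the exponent in Bernstein's inequality satisfies
$$\frac{t^2}{2(\nu+2t/(3\sqrt m))}\ge\frac{t^2}{2\nu}-\frac{t^3}{3\nu^2\sqrt m}\ge\frac{t^2}{2\nu}-\frac t{3\nu^2}.$$
Consequently, for all $t\le m^{1/4}$,
$$\mathbb P(\Delta\ge t\mid\text{sensor's data})\le\exp\Big(-\frac{(t-1/\nu)_+^2}{2\nu}\Big). \tag{8}$$

**Part (a).** The variable $V$ is the probability integral transform of $\min_jU_j$. The ranks of the $U_j$ are uniformly distributed and independent of the order statistics. Given the order statistics, both candidates for $J$ are therefore uniform.

**Part (b).** By (7),
$$\mathbb P\big(\max_jX_j<\sqrt{2b}-4\big)\le\exp\big(-2e^{\sqrt{2b}-1/2}\big),$$
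which is at most $v/2$ when $d$ is large. Chebyshev's inequality gives $\mathbb P(\Delta<-\sqrt{2/v})\le v/2$. Outside these two events and $\{V\le v\}$, (6) gives $S_J\ge\sqrt{2b}-7$, so the actuator accepts.

**Part (c).** Suppose $V=e^{-s}\le v$. Put $l=\min\{s/\varepsilon,L\}$, so that $W=e^l$. We have $NU_J\le-\ln(1-V)\le2V$, and hence $U_J\le2e^{-(b+s)}\le1/2$. By (7) and then (6),
$$X_J\le-\sqrt{2(b+\varepsilon l)}+3,\qquad S_J\le-\sqrt{2(b+\varepsilon l)}+6 .$$
Acceptance thus requires
$$\Delta\ge\rho\big(\sqrt{2b}+\sqrt{2(b+\varepsilon l)}-13\big)-\sqrt{2/v},$$
and the right side is at most $m^{1/4}$. By (8), the choice of $b$, and $l\le L$,
$$\mathbb P(\text{accept}\mid V)\le\exp\Big(-\theta\big(\sqrt b+\sqrt{b+\varepsilon l}-D_0\big)^2\Big)\le\exp\big(-\theta(g\sqrt l+d)^2\big).$$
Using (3) and $g\ge\sqrt\varepsilon$, we obtain
$$W^2\,\mathbb P(\text{accept}\mid V)\le\exp\big(\varepsilon l-2\theta d\sqrt{\varepsilon l}-\theta d^2\big).$$
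The variable $s$ has density $e^{-s}$. Integrating separately over $s\le\varepsilon L$ and $s>\varepsilon L$ gives
$$\mathsf E(W^2;V\le v,\text{ accept})\le e^{-\theta d^2}\Big(\int_0^\infty e^{-2\theta d\sqrt s}\,ds+1\Big)=e^{-\theta d^2}\Big(\frac1{2\theta^2d^2}+1\Big).$$
This is at most $\eta$ for large $d$, whatever the value of $L$. $\square$

### B Proof for Lemma 2

Write $\|f\|_a=(2^{-k}\operatorname{tr}f^a)^{1/a}$. We use two published inequalities, for $f,h\succeq0$ and $(a-1)(a'-1)=\rho^2$.

- If $a,a'>1$, then $\langle f,\mathcal Th\rangle\le\|f\|_a\|h\|_{a'}$. This is [13, Corollary 2] combined with Hölder's inequality.
- If $0<a,a'<1$, then $\langle f,\mathcal Th\rangle\ge\|f\|_a\|h\|_{a'}$. This is [14, Corollary 14].

Let $0\preceq f,h\preceq I$, with $\bar f=e^{-\alpha^2}$, $\bar h=e^{-\zeta^2}$ and $\alpha,\zeta\ge0$. Note that $f^a\preceq f$ for $a>1$ and $f^a\succeq f$ for $a<1$. Choosing $a=\nu\alpha/(\alpha\mp\rho\zeta)$ and $a'=\nu\zeta/(\zeta\mp\rho\alpha)$, as in [12, 14], yields
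$$\langle f,\mathcal Th\rangle\le\bar f\exp\big(-(\zeta-\rho\alpha)^2/\nu\big)\quad\text{if }\rho\alpha<\zeta<\alpha/\rho, \tag{9}$$
$$\langle f,\mathcal Th\rangle\ge\bar f\exp\big(-(\zeta+\rho\alpha)^2/\nu\big). \tag{10}$$
If $\alpha=0$ or $\zeta=0$, one of the operators is $I$, and (10) is immediate.

The lemma is trivial when $\kappa=0$, so assume $\varepsilon<2\nu$. Let $b=\ln N$ and $d=\sqrt{\ln(3/\eta)}$. Call $c$ *good* if
$$\bar f_c\ge e^{-d^2}/N\qquad\text{and}\qquad\langle f_c,\mathcal Th_c\rangle\ge e^{-d^2}\bar f_c .$$
Since $\langle f_c,\mathcal Th_c\rangle\le\bar f_c$, the other indices contribute at most $2\eta/3$ to $\sum_c\langle f_c,\mathcal Th_c\rangle$. Hence $\sum_{c\text{ good}}\bar f_c\ge e^{-d^2}$.

Fix a good $c$, and write $\bar f_c=e^{-\alpha^2}$, $\bar f'_c=e^{-\alpha'^2}$ and $\bar h_c=e^{-\zeta^2}$. Then
$$\alpha\le\sqrt b+d,\qquad\alpha'\le\sqrt{b+\varepsilon L}+d .$$
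We claim that $\zeta\le\rho\alpha+d/\sqrt\nu$. This is clear if $\zeta\le\rho\alpha$, and it follows from (9) if $\rho\alpha<\zeta<\alpha/\rho$. If $\zeta\ge\alpha/\rho$, the bound $\langle f_c,\mathcal Th_c\rangle\le\bar h_c$ gives $\nu\zeta^2\le\zeta^2-\alpha^2\le d^2$, which proves the claim.

Apply (10) to $f'_c$ and $h_c$, and sum over the good indices. With $D_1=2d+d/(\rho\sqrt\nu)$, this gives
$$C'e^{-2L}\ge\exp\Big(-d^2-\varepsilon L-\theta\big(\sqrt b+\sqrt{b+\varepsilon L}+D_1\big)^2\Big).$$
By the equality case of (3),
$$\sqrt b+\sqrt{b+\varepsilon L}\ge\sqrt{\kappa L}+\sqrt{\kappa L+\varepsilon L}-D,\qquad D=D_1+\sqrt{(d^2+\ln C')/\theta}.$$
If $b\le\kappa L$, then $\sqrt{b+\varepsilon L}\le\sqrt{\kappa L+\varepsilon L}$, and the conclusion follows. If $b>\kappa L$, there is nothing to prove. $\square$

### C Proofs for Proposition 1 and Theorem 1

We first record two standard facts about the plant.

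**Lemma 3.** *Under Assumption 1, there are constants $\mu,c_0,C_0>0$ such that the following hold.*

- *(i) If $r\ge0$ and a random input satisfies $\mathsf E(u-\mathbf{Kx})^2\le\mu(\|\mathbf x\|^2+r^2)$, then $\mathbf x_+=\mathbf{Ax}+\mathbf Bu$ satisfies $\mathsf E(\mathbf x_+^\top\mathbf P\mathbf x_+)\le\lambda\mathbf x^\top\mathbf{Px}+(1-\lambda)r^2$.*
- *(ii) If $u(t)=\mathbf G(t)\mathbf x(t)$, with i.i.d. row vectors $\mathbf G(t)$, is mean-square stabilizing, then $\|\mathsf E\mathbf G\|\ge c_0$ and $\mathsf E\|\mathbf G\|^2\le C_0$.*

*Proof.* (i) Choose $\delta>0$ with $(1+\delta)\mathbf M^\top\mathbf{PM}\prec\lambda\mathbf P$. Then
$$\mathbf x_+^\top\mathbf P\mathbf x_+\le(1+\delta)\mathbf x^\top\mathbf M^\top\mathbf{PMx}+(1+1/\delta)\mathbf B^\top\mathbf{PB}\,(u-\mathbf{Kx})^2,$$
and it suffices to take $\mu$ small.

(ii) The matrix $\mathbf F=\mathbf A+\mathbf B\,\mathsf E\mathbf G$ is Schur, because $\mathsf E\mathbf x(t)\to0$. The gains with this property stay away from zero, since $\mathbf A$ has an eigenvalue outside the closed unit disc. They form a bounded set, since the gain is an affine function of the closed-loop characteristic polynomial.

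Let $\Sigma$ be the covariance of $\mathbf G^\top$, and let $\Xi_t=\mathsf E\,\mathbf x(t)\mathbf x(t)^\top$. Then
$$\Xi_{t+1}=\mathbf F\Xi_t\mathbf F^\top+\operatorname{tr}(\Sigma\Xi_t)\mathbf{BB}^\top .$$
This linear recursion is asymptotically stable, and hence exponentially stable. Start it at $\mathbf x(0)=\mathbf B$, and put
$$s=\sum_{t\ge0}\operatorname{tr}(\Sigma\Xi_t)<\infty,\qquad\gamma=\sum_{t\ge0}(\mathbf F^t\mathbf B)^\top\Sigma\,\mathbf F^t\mathbf B .$$
Summing the solution of the recursion gives $s=\gamma+\gamma s$, so $\gamma<1$. The matrix $[\mathbf B,\mathbf{FB},\dots,\mathbf F^{n-1}\mathbf B]$ is invertible for every gain, so its least singular value is bounded below on bounded sets of gains. Therefore $\operatorname{tr}\Sigma$ is bounded by a constant. $\square$

For the cipher (1) we have $G_i=K_iZ_i$, where $Z_i=\hat\beta_i/\beta_i$.

**Proof of Proposition 1.** Choose $i$ with $K_i\ne0$. With probability $p(1-p)/(2H)$, all the sensor's bits for $\beta_i$ are zero, bit $w_b-2$ is flipped, and bit $w_b-1$ is not. On this event $\beta_i=1$ and $\hat\beta_i>H/2$. Lemma 3(ii) then gives $pH/16\le\mathsf EZ_i^2\le C_0/K_i^2$. $\square$

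**Upper bound in Theorem 1.** Use the schedule of Section 3.2, and let $\delta$ be the probability that some label is decoded incorrectly. Since $R_i\ge V/n$ and $|\beta_i|\ge1$, we have $H/|\beta_i|\le nW$. Also $|\hat\beta_i|\le H$.

Split the expectation over four events: rejection; acceptance with $V\le v$; acceptance with $V>v$ and a wrong label; and acceptance with $V>v$ and correct labels. Lemma 1 gives
$$\mathsf E(Z_i-1)^2\le2v+4n^2\eta+\frac{4n^2\delta}{v^2}+\frac{n^2}{Q^2v^2}.$$
Choose $v$ and $\eta$, then $Q$, and then the repetition length, so that the right side is at most $\mu/\|\mathbf K\|^2$. None of these choices depends on $w_b$.

By the Cauchy–Schwarz inequality, $\mathsf E(u-\mathbf{Kx})^2\le\mu\|\mathbf x\|^2$. Lemma 3(i) with $r=0$ gives mean-square stability. The tag has $\log_2N+O(1)$ bits, so Lemma 1(d) gives the claimed bound. When $\kappa=0$, the number $N$ is bounded and the schedule uses $O(w_b^2)$ pairs.

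**Lower bound in Theorem 1.** Consider any stabilizing schedule, possibly in the collective model. By Lemma 3(ii), some coordinate $i$ satisfies $\mathsf E|Z_i|\ge c_1$ and $\mathsf EZ_i^2\le C_1$, with constants depending only on $\mathbf A,\mathbf B,\mathbf K$.

Put $\eta=c_1^2/(8C_1)$. The Paley–Zygmund inequality gives $\mathbb P(|Z_i|\ge c_1/2)\ge2\eta$, while $\mathbb P(|\beta_i|\le\eta H)\le\eta$. The event $\mathcal A=\{|\hat\beta_i|\ge c_1\eta H/2\}$ therefore satisfies
$$\mathbb P(\mathcal A)\ge\eta,\qquad\mathbb P(\mathcal A,\ |\beta_i|=1)\le\frac{4C_1}{c_1^2\eta^2H^2},$$
the second bound by Markov's inequality.

Let $f_c$ and $f'_c$ represent the sensor outcomes $\{\tau=c\}$ and $\{\tau=c,\ |\beta_i|=1\}$. Let $h_c$ represent $\mathcal A$ when the actuator receives tag $c$. Independence of $\tau$ and $\beta$ gives $\bar f'_c=\bar f_c/H$. Lemma 2, with $\varepsilon=1$, $L=\ln H$ and $N=2^{w_\tau}$, proves the lower bound.

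Finally, write $p=\sin^2\phi$ with $0<\phi<\pi/4$, so that $\nu=\sin^22\phi$. Then $2\nu>1$ exactly when $\phi>\pi/8$, and in that case
$$\kappa(1,p)=\frac{(2\nu-1)^2}{4\nu(1-\nu)}=\cot^24\phi.\qquad\square$$

### D Proof for Theorem 2

**Construction.** Let $L=\lceil\ln(1/r)\rceil$ and run the alarm protocol. Define
$$y=\ln\max\{\|\mathbf x\|,e^{-L}\},\qquad F=\begin{cases}-\varepsilon^{-1}\ln(2V),&V\le1/2,\\ \varepsilon^{-1}\ln(2-2V),&V>1/2.\end{cases}$$
Then $F$ has the Laplace density $\frac\varepsilon2e^{-\varepsilon|z|}$. Let $k$ be $\lceil y+F\rceil$ clipped to $\{-L,\dots,0\}$.

Put $\Lambda=v^{-1/\varepsilon}$, and fix a finite $\delta_1$-net of the ball of radius $\Lambda$ that contains the origin. Let $\mathbf z$ be a net point nearest to $e^{-k}\mathbf x$ if that vector lies in this ball, and let $\mathbf z=0$ otherwise.

The ciphertext consists of $k$, the index $J$, and the padded repetition of $\mathbf z$. The actuator decodes a net point $\hat{\mathbf z}$, which is wrong with probability at most $\delta_2$. It sets $\hat{\mathbf x}=e^k\hat{\mathbf z}$ if it accepts and $\hat{\mathbf x}=0$ otherwise, and applies $u=\mathbf K\hat{\mathbf x}$.

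The index $J$ and the padded string are uniform and independent of $k$. The exponent $k$ is a function of $y+F$, and $y$ is a 1-Lipschitz function of $\ln\|\mathbf x\|$. This proves (4).

We always have $e^{k-y}\le eW$. If $V>v$, then $W\le\Lambda$. If $V\le1-v$, then $\|e^{-k}\mathbf x\|\le\Lambda$. Split the expectation as in Appendix C, with the additional event that $\mathbf z$ is decoded correctly but $e^{-k}\mathbf x$ lies outside the ball. This gives
$$e^{-2y}\,\mathsf E\|\hat{\mathbf x}-\mathbf x\|^2\le3v+(1+e\Lambda)^2\eta+(1+e\Lambda^2)^2\delta_2+(e\Lambda\delta_1)^2 .$$
Choose $v$ first, and then $\eta,\delta_1,\delta_2$, so that the right side is at most $\mu/\|\mathbf K\|^2$. These choices do not depend on $r$.

As $e^{2y}\le\|\mathbf x\|^2+r^2$, Lemma 3(i) applies throughout the unit ball. Thus $a_t=\mathsf E(\mathbf x(t)^\top\mathbf P\mathbf x(t);\,t\le\sigma)$ satisfies $a_{t+1}\le\lambda a_t+(1-\lambda)r^2$, which implies (5). The ciphertext has $\log_2(L+1)+\log_2N+O(1)$ bits. Lemma 1(d) now gives both upper bounds.

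**Two consequences of (5).** Consider any realization with resolution $r$, possibly in the collective model. Taking $t=1$ in (5) shows that, for a constant $C_2$,
$$\mathsf E(u^2\mid\mathbf x)\le C_2(\|\mathbf x\|^2+r^2)\qquad(\|\mathbf x\|\le1). \tag{11}$$

Next choose $t_0\ge1$ and a unit vector $\mathbf e$ with $\|\mathbf A^{t_0}\mathbf e\|\ge2\sqrt C+2$. Put
$$\Gamma=\max_{0\le t\le t_0}\|\mathbf A^t\|,\qquad\gamma=\frac1{2t_0\Gamma^2\|\mathbf B\|}.$$
We claim that for every $s\in[2\Gamma r,1]$ there is a state $\mathbf x_s$ such that
$$\|\mathbf x_s\|\le s,\qquad\mathbb P(|u|\ge\gamma s\mid\mathbf x_s)\ge\frac1{2t_0}. \tag{12}$$

Suppose not, and start at $\mathbf x(0)=s\mathbf e/(2\Gamma)$. As long as all previous inputs are smaller than $\gamma s$ in modulus and $t\le t_0$, we have $\|\mathbf x(t)-\mathbf A^t\mathbf x(0)\|\le\|\mathbf x(0)\|$, and therefore $\|\mathbf x(t)\|\le s$. By a union bound, the first $t_0$ inputs are all this small with probability at least $1/2$. Hence
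$$\mathsf E\big(\|\mathbf x(t_0)\|^2;\,t_0\le\sigma\big)\ge\tfrac12(2\sqrt C+1)^2\|\mathbf x(0)\|^2>2C\|\mathbf x(0)\|^2 .$$
Since $r\le\|\mathbf x(0)\|$, this contradicts (5).

**Lower bound for $\varepsilon<8p(1-p)$.** For small $r$, (11) and (12) imply $\mathbf x_1\ne0$. Let $f_c$ and $f'_c$ represent the emission of $c$ at the states $\mathbf x_1$ and $r\mathbf x_1$. Let $h_c$ represent the event $\{|u|\ge\gamma\}$ on receipt of $c$.

Privacy gives $\bar f'_c\ge r^\varepsilon\bar f_c$. By (12) and (11),
$$\sum_c\langle f_c,\mathcal Th_c\rangle\ge\frac1{2t_0},\qquad\sum_c\langle f'_c,\mathcal Th_c\rangle\le\frac{2C_2r^2}{\gamma^2}.$$
Lemma 2, with $L=\ln(1/r)$ and $N=2^w$, gives $\sqrt w\ge\sqrt{\kappa\log_2(1/r)}-O(1)$.

**Lower bound for $\varepsilon\ge8p(1-p)$.** Choose $\gamma'>\gamma$ with $2C_2/\gamma'^2\le1/(4t_0)$. By (11) and (12), at the state $\mathbf x_s$ the value $|u|$ lies in $I_s=[\gamma s,\gamma's]$ with probability at least $1/(4t_0)$.

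Let $s$ range over the powers of $\gamma/(2\gamma')$ in $[2\Gamma r,1]$. This gives $q=\Omega(\ln(1/r))$ disjoint intervals. Let $h_{c,s}$ represent $\{|u|\in I_s\}$ on receipt of $c$, so that $\sum_sh_{c,s}\preceq I$. For any sensor operator $0\preceq f\preceq I$ we have $\langle f,\mathcal Th_{c,s}\rangle\le\bar h_{c,s}$. Therefore
$$\frac q{4t_0}\le\sum_s\sum_c\bar h_{c,s}\le2^w,$$
and $w\ge\log_2\log_2(1/r)-O(1)$. $\square$

## References

[1] K. Kogiso and T. Fujita. Cyber-security enhancement of networked control systems using homomorphic encryption. *IEEE CDC*, 2015.

[2] M. Schulze Darup, A. B. Alexandru, D. E. Quevedo and G. J. Pappas. Encrypted control for networked systems. *IEEE Control Systems Magazine*, 2021.

[3] Z. Ren, D. Quevedo, S. Sukkarieh and G. Shi. Quantum encrypted control of networked systems. arXiv:2512.03434, 2025.

[4] Y. Mi, Z. Ren, L. Wang, D. E. Quevedo and G. Shi. Explicit model predictive control with quantum encryption. arXiv:2603.22653, 2026.

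[5] A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.

[6] C. L. Canonne, V. Guruswami, R. Meka and M. Sudan. Communication with imperfectly shared randomness. *IEEE Trans. Inf. Theory*, 2017.

[7] V. Guruswami and J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. *CCC*, 2016.

[8] J. Liu, P. Cuff and S. Verdú. Secret key generation with limited interaction. *IEEE Trans. Inf. Theory*, 2017.

[9] S. Borade, B. Nakiboğlu and L. Zheng. Unequal error protection: an information-theoretic perspective. *IEEE Trans. Inf. Theory*, 2009.

[10] B. Nazer, Y. Shkel and S. C. Draper. The AWGN red alert problem. *IEEE Trans. Inf. Theory*, 2013.

[11] U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019.

[12] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.

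[13] C. King. Hypercontractivity for semigroups of unital qubit channels. *Comm. Math. Phys.*, 2014. arXiv:1210.8412.

[14] T. Cubitt, M. Kastoryano, A. Montanaro and K. Temme. Quantum reverse hypercontractivity. *J. Math. Phys.*, 2015. arXiv:1504.06143.

[15] N. Elia and S. K. Mitter. Stabilization of linear systems with limited information. *IEEE Trans. Automat. Control*, 2001.

[16] L. Liu, Y. Kawano and M. Cao. Design of stochastic quantizers for privacy preservation. arXiv:2403.03048, 2024.

[17] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[18] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe and C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

[19] J. Bretagnolle and P. Massart. Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.*, 1989.
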